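\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\Exc}{\mathcal{E}_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Universal Rates in Neyman-Pearson Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the excess risk of Neyman-Pearson classification can decay when the two class distributions stay fixed and the sample grows. For every VC class and every known null distribution, the optimal rate is exactly one of $0$, $e^{-n}$, $e^{-o(n)}$ and $o(n^{-1/2})$, and we give a geometric criterion for each. We then classify all hypothesis classes, with no restriction on VC dimension, by their rate under the least favorable null. There are exactly five rates. They are separated by the three-points-separation condition of Kalan and Kpotufe, by two infinite versions of that condition, and by Vapnik-Chervonenkis-Littlestone trees. When the null is only sampled and the level must hold with high probability, the five rates collapse to two.
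\end{abstract}

\section{Introduction}

In \emph{Neyman-Pearson classification}, a learner tries to detect as much as possible of a rare class while keeping its false alarm rate on a normal class below a level $\alpha$. The normal class is often well understood, and examples of the rare class are expensive. A basic question is therefore how quickly performance improves as more rare examples are collected.

Formally, let $\mu_0$ and $\mu_1$ be the laws of the two classes, and let $\Hyp$ be a class of detection regions. Given $n$ draws from $\mu_1$, the learner returns a test $\hat\phi$ with $\mu_0(\hat\phi)\le\alpha$. Its excess risk is
\[
\Exc(\hat\phi)=\Big(\sup\{\mu_1(h):h\in\Hyp,\ \mu_0(h)\le\alpha\}-\mu_1(\hat\phi)\Big)_+ .
\]
Kalan and Kpotufe \cite{KK} found the minimax rates for VC classes and learners that return a member of $\Hyp$. Up to logarithms, the rate is $n^{-1/2}$ for some $\mu_0$ if $\Hyp$ \emph{separates three points}, and it is $n^{-1}$ or $0$ otherwise.

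A minimax bound lets $\mu_1$ change with $n$, so it need not describe the learning curve of any single problem. Our aim is to describe those curves. We use the \emph{universal} model of Bousquet et al.\ \cite{BHMHY}: one learner must achieve the rate for every $\mu_1$, with constants that may depend on $\mu_1$. As in the Neyman-Pearson lemma, the learner may return any randomized test of level $\alpha$. We obtain the following classification.

\begin{itemize}
\item Let $\mu_0$ be any known null. Let $\Hyp$ be a VC class or, more generally, a class with no infinite Vapnik-Chervonenkis-Littlestone (VCL) tree. The optimal rate is then $0$, $e^{-n}$, $e^{-o(n)}$ or $o(n^{-1/2})$ (Theorem~\ref{thm:fixed}). Outside the trivial case, it is decided by the \emph{frontier}, the set of limits of feasible hypotheses that have size exactly $\alpha$. A countable frontier gives a nearly exponential rate or better, and an uncountable one gives $o(n^{-1/2})$. No rate between these two is ever optimal.

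\item For an arbitrary class, the rate under the least favorable known null is one of these four, or is arbitrarily slow (Theorem~\ref{thm:all}). Three-points-separation marks the first boundary. Repeating it along an infinite sequence marks the second, and repeating it along an infinite binary tree marks the third. Infinite VCL trees mark the fourth.

\item If $\mu_0$ is available only through $n$ draws and the level must hold with high probability, then every nontrivial class has rate $n^{-1/2}$ or is arbitrarily slow (Theorem~\ref{thm:unknown}). Knowledge of the null can thus turn a polynomial learning curve into an exponential one.
\end{itemize}

Each upper bound comes with a matching lower bound. We make no claim of computational efficiency. We leave open the universal rates of learners that must return a member of $\Hyp$, and the rates at a particular null for classes with an infinite VCL tree.

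\subsection*{Further Background and Related Work}

Uniform bounds of order about $n^{-1/2}$ for this problem go back to \cite{CHHS,SN}. Control of the level with high probability is studied in \cite{RT,TFL}, and faster rates under smoothness and margin conditions in \cite{Tong}. We impose no conditions on the distributions. We know of no earlier classification of universal rates under a type~I error constraint.

The closest results concern unconstrained classification. Bousquet et al.\ \cite{BHMHY} introduced VCL trees and treated the realizable case. Hanneke and Moran \cite{HM} proved that the agnostic rates are $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ and arbitrarily slow; see \cite{HX25} for empirical risk minimization. We take this scale of rates from them. Their boundaries are finiteness of the class, infinite Littlestone trees, and infinite VCL trees. Only the last remains a boundary here. Infinite classes can have rate $e^{-n}$, and so can classes with an infinite Littlestone tree.

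The constraint causes two difficulties. An exponential upper bound requires detecting \emph{all} of the mass that the best hypothesis detects, including mass singular to $\mu_0$, possibly with no level to spare. A lower bound requires a single null under which infinitely many prescribed hypotheses have size exactly $\alpha$. Lemmas~\ref{lem:piece} and~\ref{lem:balance} deal with these points.

Several ideas in the proofs come from earlier work. Forbidden patterns and their use with one-inclusion prediction are from \cite{BHMHY}. Our ladders and separation trees are analogues, for ordered pairs of points, of eluder sequences \cite{HX24} and of Littlestone trees of partial classes \cite{KVK}. Making a subtree constant on previously chosen points follows \cite{BHMST}. The covering arguments in Lemma~\ref{lem:piece} are modeled on potentials built from shattering probabilities \cite{Han,GHMS,BEGNY} and on the container method \cite{BMS,ST}.

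\section{Setup and Definitions}

We use the measurability condition of \cite{BHMHY}.

\begin{assumption}
$\X$ is a Polish space, and $\Hyp=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h:\Theta\times\X\to\{0,1\}$.
\end{assumption}

Measurable means universally measurable. Our constructions use only analytic sets, countable operations, composition, integration and Jankov--von Neumann selection, so they are measurable in this sense.

\medskip\noindent{\bf Neyman-Pearson Classification.} Fix $0<\alpha<1/2$. A \emph{test} is a measurable $\phi:\X\to[0,1]$. We identify sets with their indicators and write $\mu(\phi)=\int\phi\,d\mu$. The \emph{size} of $\phi$ is $\mu_0(\phi)$, and its \emph{power} is $\mu_1(\phi)$. Put
\[
\Hyp_a=\{h\in\Hyp:\mu_0(h)\le a\},\qquad v^*=\sup_{h\in\Hyp_\alpha}\mu_1(h),\qquad \Exc(\phi)=(v^*-\mu_1(\phi))_+ .
\]
Excess risk is considered only when $\Hyp_\alpha\neq\emptyset$. Empirical measures are written $\hat\mu_0,\hat\mu_1$.

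\begin{definition}
Given $\mu_0$, an {\bf exact $\alpha$-learner} is a sequence of jointly measurable, possibly randomized rules that map each sample in $\X^n$ to a test $\hat\phi_n$ of size at most $\alpha$. Its {\bf learning curve} at $\mu_1$ is $L_n=\E\,\Exc(\hat\phi_n)$, where the sample has law $\mu_1^n$.
\end{definition}

\begin{definition}
The {\bf optimal rate} of exact $\alpha$-learners for $(\Hyp,\mu_0)$ is:
\begin{itemize}
\item $0$, if some learner has $L_n=0$ for all $n$ and $\mu_1$.
\item $e^{-n}$, if some learner has $L_n\le Ce^{-cn}$ for each $\mu_1$, with $C,c>0$ depending on $\mu_1$, and every learner has $L_n\ge e^{-cn}$ infinitely often for some $\mu_1$ and $c$.
\item $e^{-o(n)}$, if for each $\psi(n)=o(n)$ some learner has $L_n\le e^{-\psi(n)}$ eventually for each $\mu_1$, and every learner has $\limsup n^{-1}\log L_n=0$ for some $\mu_1$.
\item $o(n^{-1/2})$, if some learner has $\sqrt nL_n\to0$ for each $\mu_1$, and for each $R(n)=o(n^{-1/2})$ every learner has $L_n\ge R(n)$ infinitely often for some $\mu_1$.
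\end{itemize}
\end{definition}

\begin{definition}[\cite{BHMHY}]
An {\bf infinite VCL tree} is a rooted tree in which, for all $k\ge1$, each node at depth $k-1$ carries $k$ points and has one child for each of their $2^k$ labelings. It is a tree for $\Hyp$ if the labels along every finite path from the root are realized by some $h\in\Hyp$.
\end{definition}

A VC class has no such tree. Neither do many classes of infinite VC dimension \cite{BHMHY}.

\section{Main Results}

We first define the objects that decide the rates.

\begin{definition}
Let $U=\bigcup_{h\in\Hyp_\alpha}h$, and let $\overline{\Hyp}_\alpha$ be the closure of $\Hyp_\alpha$ in $L^1(\mu_0)$. The {\bf frontier} is
\[
\Fr=\{F\in\overline{\Hyp}_\alpha:\mu_0(F)=\alpha\}.
\]
Its elements are sets modulo $\mu_0$-null sets. We call $F\in\Fr$ {\bf locally maximal} if, for some $r>0$, every $h\in\Hyp_\alpha$ with $\mu_0(h\triangle F)<r$ has $\mu_0(h\setminus F)=0$.
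\end{definition}

Say that $h$ is $+$ on a pair $z=(x,x')$ if $(h(x),h(x'))=(1,0)$, and is $-$ on it if $(h(x),h(x'))=(0,1)$.

\begin{definition}
\begin{itemize}
\item[\rm(a)] $\Hyp$ {\bf separates three points} \cite{KK} if two hypotheses have opposite signs on some pair and both vanish at a third point.
\item[\rm(b)] A {\bf ladder} is an infinite sequence of pairs $z_t$ and hypotheses $h_t$ such that $h_t$ is $+$ on $z_1,\dots,z_{t-1}$ and is $-$ on $z_t$.
\item[\rm(c)] A {\bf separation tree} assigns a pair $z_u$ to each finite word $u$ over $\{+,-\}$, so that for each word $\sigma_1\cdots\sigma_k$ some hypothesis is $\sigma_i$ on $z_{\sigma_1\cdots\sigma_{i-1}}$ for all $i\le k$.
\end{itemize}
\end{definition}

An infinite VCL tree yields a separation tree, by using two points of each node below the root. A separation tree yields a ladder along the branch $++\cdots$. In a ladder, $h_2$ and $h_3$ separate three points.

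\subsection{Known $\mu_0$, Exact Level $\alpha$}

\begin{theorem}\label{thm:fixed}
Let $\Hyp$ have no infinite VCL tree, and let $\mu_0$ be any distribution with $\Hyp_\alpha\ne\emptyset$. The optimal rate for $(\Hyp,\mu_0)$ is
\begin{itemize}
\item[\rm(i)] $0$, if $\mu_0(U)\le\alpha$;
\item[\rm(ii)] $e^{-n}$, if $\mu_0(U)>\alpha$ and every element of $\Fr$ is locally maximal;
\item[\rm(iii)] $e^{-o(n)}$, if $\Fr$ is at most countable and has an element that is not locally maximal;
\item[\rm(iv)] $o(n^{-1/2})$, if $\Fr$ is uncountable.
\end{itemize}
\end{theorem}

For intuition, a hypothesis of size below $\alpha$ leaves spare level, which the learner can spend to make up for its estimation error. A frontier element leaves none and may have to be matched exactly. This can be done when there are countably many candidates. An uncountable frontier contains a Cantor set, which presents a new binary decision at every scale.

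\begin{example}
Let $\Hyp$ be the halfspaces of $\mathbb R^p$ and let $\mu_0$ be standard Gaussian. For $p=1$ the frontier consists of two locally maximal half-lines, and the rate is $e^{-n}$. This class has an infinite Littlestone tree, so its agnostic classification rate is $o(n^{-1/2})$ \cite{HM}. For $p\ge2$ the frontier is a sphere, and the rate is $o(n^{-1/2})$.
\end{example}

\begin{example}
Let $\mu_0$ be uniform on $[0,1]$, and let $\Hyp$ consist of the intervals with left endpoint in $\{1/2,1/3,\dots\}$. The frontier consists of the sets $[1/k,1/k+\alpha]$ and their limit $[0,\alpha]$, which is not locally maximal. The rate is $e^{-o(n)}$.
\end{example}

\begin{example}
Let $\Hyp$ have VC dimension $d$, and let $\mu_0$ put mass $o(m^{-d})$ outside its $m$ heaviest atoms, as a Poisson law does. By Sauer's lemma, the sizes of all hypotheses lie in $O(m^d)$ closed intervals of length $o(m^{-d})$. Hence, for all $\alpha$ outside a closed Lebesgue-null set, $\Fr$ is empty and the rate is $e^{-n}$ or $0$.
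\end{example}

The next theorem makes no assumption on the complexity of $\Hyp$.

\begin{theorem}\label{thm:all}
The slowest optimal rate for $(\Hyp,\mu_0)$, over all $\mu_0$, is
\begin{itemize}
\item[\rm(i)] $0$, if $\Hyp$ does not separate three points;
\item[\rm(ii)] $e^{-n}$, if $\Hyp$ separates three points and has no ladder;
\item[\rm(iii)] $e^{-o(n)}$, if $\Hyp$ has a ladder and no separation tree;
\item[\rm(iv)] $o(n^{-1/2})$, if $\Hyp$ has a separation tree and no infinite VCL tree;
\item[\rm(v)] arbitrarily slow, if $\Hyp$ has an infinite VCL tree. That is, for each $R(n)\to0$ there is a $\mu_0$ such that every exact $\alpha$-learner has $L_n\ge R(n)$ infinitely often for some $\mu_1$.
\end{itemize}
\end{theorem}

For instance, the lines in the plane have no ladder, because two points determine a line. This uncountable class is learned exponentially fast under every null. The $n^{-1}$ regime of \cite{KK} is absent from case (i) because our learners may return the set $U$.

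\begin{remark}
Let $\Hyp$ have no infinite VCL tree, and let $\mu_0$ be known. If the learner may use level $\alpha+\epsilon_0$ for a fixed $\epsilon_0>0$, then $L_n$ can always be made exponentially small. This is Lemma~\ref{lem:piece} with $(a,\alpha)$ replaced by $(\alpha,\alpha+\epsilon_0)$. In contrast, a small slack does not improve the minimax rate $n^{-1/2}$ \cite{KK}.
\end{remark}

\subsection{Unknown $\mu_0$, Level $\alpha$ with High Probability}

\begin{definition}
A {\bf $\delta_0$-valid learner} receives $n$ draws from each of $\mu_0$ and $\mu_1$. For all $n$ and all pairs of distributions, its output has size at most $\alpha$ with probability at least $1-\delta_0$.
\end{definition}

\begin{theorem}\label{thm:unknown}
Let $0<\delta_0\le1/4$, and let $\Hyp$ contain a nonconstant hypothesis.
\begin{itemize}
\item[\rm(i)] If $\Hyp$ has no infinite VCL tree, some $\delta_0$-valid learner has $L_n=O(n^{-1/2})$ for each pair $(\mu_0,\mu_1)$. There is a pair for which every $\delta_0$-valid learner has $L_n\ge\frac18\sqrt{\alpha(1-\alpha)/n}$ for all $n$.
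\item[\rm(ii)] If $\Hyp$ has an infinite VCL tree, then for each $R(n)\to0$, every $\delta_0$-valid learner has $L_n\ge R(n)$ infinitely often for some pair.
\end{itemize}
\end{theorem}

\section{Overview of Analysis}

We state the supporting lemmas and deduce the theorems from them. The lemmas are proved in Appendix~\ref{app}.

\subsection{Supporting Upper-Bounds}\label{sec:upper}

Here $\Hyp$ has no infinite VCL tree. We split the benchmark $v^*$ into \emph{pieces}. A piece is either a number $a<\alpha$ with $\Hyp_a\neq\emptyset$, or an element $F\in\Fr$. Its value under a distribution $\mu$ is
\[
v_a(\mu)=\sup_{h\in\Hyp_a}\mu(h),\qquad
v_F(\mu)=\inf_{r>0}\ \sup\{\mu(h):h\in\Hyp_\alpha,\ \mu_0(h\setminus F)\le r\}.
\]

\begin{lemma}[Matching one piece]\label{lem:piece}
For each piece $j$ there is an exact $\alpha$-learner such that, for each $\mu_1$, there are $C,c>0$ with
$\Prob\big(\mu_1(\hat\phi_n)<v_j(\mu_1)\big)\le Ce^{-cn}$.
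\end{lemma}

\begin{lemma}[General upper bound]\label{lem:root}
For each $\mu_0$, some exact $\alpha$-learner has $\sqrt nL_n\to0$ for all $\mu_1$. For each $\delta_0\in(0,1)$, some $\delta_0$-valid learner has $L_n=O(n^{-1/2})$ for all $(\mu_0,\mu_1)$.
\end{lemma}

\subsection{Supporting Lower-Bounds}\label{sec:lower}

Here $\Hyp$ is arbitrary.

\begin{lemma}[Limits on fast rates]\label{lem:fast}
Fix an exact $\alpha$-learner.
\begin{itemize}
\item[\rm(a)] If $\mu_0(U)>\alpha$, then $L_n\ge e^{-cn}$ infinitely often for some $\mu_1$ and $c$.
\item[\rm(b)] If some $F\in\Fr$ is not locally maximal, then $\limsup n^{-1}\log L_n=0$ for some $\mu_1$.
\end{itemize}
\end{lemma}

A \emph{hard tree} for $\mu_0$ is an infinite rooted tree with the following data. Each node $u$ has $d_u\ge1$ pairs of sets $(A^+_{u,i},A^-_{u,i})$, all of $\mu_0$-mass at least $w_u>0$, and has one child for each $\sigma\in\{+,-\}^{d_u}$. Along each infinite branch, all the sets are disjoint. Moreover, each infinite branch has an $F\in\Fr$ that contains every $A_{u,i}^{\sigma_i}$ and misses every $A_{u,i}^{-\sigma_i}$ up to null sets, where $u$ ranges over the branch and $\sigma$ is the child taken at $u$.

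\begin{lemma}[Hard trees]\label{lem:tree}
In a hard tree, choose integers $n_u\ge1/w_u$ and put $c_u=\frac1{20}\sqrt{w_u/n_u}$. Suppose that $\sum_v d_vc_v\le1/(16n_u)$ whenever $v$ ranges over the nodes of a branch strictly below $u$. Consider a learner that knows $\mu_0$ and, for all $n$ and $\mu_1$, has size at most $\alpha$ with probability at least $3/4$. Then there are a $\mu_1$ and an infinite branch along which $n_u\to\infty$ and $L_{n_u}\ge d_uc_u/4$.
\end{lemma}

\begin{lemma}[From the null to the class]\label{lem:extract}
\begin{itemize}
\item[\rm(a)] If $\mu_0(U)>\alpha$, then $\Hyp$ separates three points.
\item[\rm(b)] If some $F\in\Fr$ is not locally maximal, then $\Hyp$ has a ladder.
\item[\rm(c)] If $\Fr$ is uncountable, then $\mu_0$ has a hard tree with all $d_u=1$, and $\Hyp$ has a separation tree.
\end{itemize}
\end{lemma}

\begin{lemma}[From the class to a null]\label{lem:balance}
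\begin{itemize}
\item[\rm(a)] If $\Hyp$ separates three points, then $\mu_0(U)>\alpha$ for some $\mu_0$.
\item[\rm(b)] If $\Hyp$ has a ladder, then for some $\mu_0$ an element of $\Fr$ is not locally maximal.
\item[\rm(c)] If $\Hyp$ has a separation tree, then $\Fr$ is uncountable for some $\mu_0$.
\item[\rm(d)] If $\Hyp$ has an infinite VCL tree and $R(n)\to0$, then some $\mu_0$ has a hard tree and integers $n_u$ as in Lemma~\ref{lem:tree}, with $d_uc_u/4\ge R(n_u)$ for all $u$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fixed}: A Fixed Null}

Write $v_j=v_j(\mu_1)\le v^*$ and $\hat v_j=v_j(\hat\mu_1)$. We have $|\hat v_j-v_j|\le\sup_{h\in\Hyp}|\hat\mu_1(h)-\mu_1(h)|$. By \eqref{eq:gc}, this supremum exceeds any fixed positive number with exponentially small probability. By Lemma~\ref{lem:pattern}, $\overline\Hyp_\alpha$ is compact.

\medskip\noindent{\bf (i)} Return $U$.

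\medskip\noindent{\bf (ii)} $\bullet$ \emph{Upper bound.} Cover the compact set $\Fr$ by finitely many open balls, with centers $F_1,\dots,F_N$, that witness local maximality. The rest of $\overline\Hyp_\alpha$ is compact, so its members have size at most some $a<\alpha$. Thus each $h\in\Hyp_\alpha$ lies in $\Hyp_a$ or has $\mu_0(h\setminus F_i)=0$ for some $i$. It follows that one of these finitely many pieces has value $v^*$.

Choose the piece with the largest $\hat v_j$ and run its learner from Lemma~\ref{lem:piece}. Outside an event of exponentially small probability, the chosen piece has value $v^*$ and its learner attains that value. Then $\Exc=0$.

\noindent$\bullet$ \emph{Lower bound.} Apply Lemma~\ref{lem:fast}(a).

\medskip\noindent{\bf (iii)} $\bullet$ \emph{Upper bound.} Enumerate as $j=1,2,\dots$ the pieces $F\in\Fr$ and the rational pieces $a$, with repetitions if needed. A sequence in $\Hyp_\alpha$ with power tending to $v^*$ has a subsequence converging in $L^1(\mu_0)$. The limit either lies in $\Fr$ or has size below $\alpha$. In both cases some piece has value $v^*$. Let $j^*$ be the first such piece.

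There is a sequence $h_k$ with $\mu_1(h_k)\to v^*$ and $\hat v_{j^*}\ge\limsup_k\hat\mu_1(h_k)$ for every sample. For a sample of size $m$, Fatou's lemma and Hoeffding's inequality therefore give $\Prob(\hat v_{j^*}<v^*-\epsilon)\le e^{-2m\epsilon^2}$.

Given $0\le\psi(n)=o(n)$, choose $\epsilon_n\to0$ with $n\epsilon_n^2/(\psi(n)+\log n)\to\infty$. On $m=\lfloor n/2\rfloor$ points, compute $\hat v_j$ and run the learner of piece $j$, for each $j\le n$. Let $p_j$ be the power of its output, and let $\hat p_j$ be its empirical power on $m$ other points. Return the output whose index $\hat\jmath$ maximizes
\[
\min(\hat v_j,\hat p_j)-2j\epsilon_n .
\]
Consider the event on which $|\hat p_j-p_j|\le\epsilon_n$ for all $j\le n$, $p_{j^*}\ge v^*$, $\hat v_{j^*}\ge v^*-\epsilon_n$, and $\hat v_j\le(v_j+v^*)/2$ for all $j<j^*$. Its complement has probability at most $(2n+1)e^{-2m\epsilon_n^2}+Ce^{-cn}$, which is eventually below $e^{-\psi(n)}$.

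On this event, $j^*$ has score at least $v^*-(2j^*+1)\epsilon_n$. Hence $\hat\jmath\ge j^*$ for large $n$. If $\hat\jmath>j^*$, then $\hat p_{\hat\jmath}\ge v^*+\epsilon_n$, so $p_{\hat\jmath}\ge v^*$. In either case $\Exc=0$.

\noindent$\bullet$ \emph{Lower bound.} Apply Lemma~\ref{lem:fast}(b).

\medskip\noindent{\bf (iv)} $\bullet$ \emph{Upper bound.} Apply Lemma~\ref{lem:root}.

\noindent$\bullet$ \emph{Lower bound.} Take the hard tree of Lemma~\ref{lem:extract}(c), and let $R(n)=o(n^{-1/2})$. Going down from the root, choose $n_v\ge1/w_v$ so large that $c_v/4\ge R(n_v)$ and $c_v\le2^{-\mathrm{depth}(v)}/(16n_u)$ for every proper ancestor $u$ of $v$. Now apply Lemma~\ref{lem:tree}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:all}: All Classes}

Lemmas~\ref{lem:extract} and~\ref{lem:balance} give three equivalences. Some null has $\mu_0(U)>\alpha$ exactly when $\Hyp$ separates three points. Some null has a frontier element that is not locally maximal exactly when $\Hyp$ has a ladder. Some null has an uncountable frontier exactly when $\Hyp$ has a separation tree. In cases (i)--(iv) there is no infinite VCL tree, so Theorem~\ref{thm:fixed} gives the stated rates. Case (v) follows from Lemmas~\ref{lem:balance}(d) and~\ref{lem:tree}. \hfill$\square$

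\subsection{Proof of Theorem~\ref{thm:unknown}: Unknown Null}

{\bf (i)} $\bullet$ \emph{Upper bound.} Apply Lemma~\ref{lem:root}.

\noindent$\bullet$ \emph{Lower bound.} Take $h\in\Hyp$ with $h(x_1)=1$ and $h(x_0)=0$. Let $\mu_1=\delta_{x_1}$ and $\mu_0=\alpha\delta_{x_1}+(1-\alpha)\delta_{x_0}$, so that $v^*=1$. Obtain $\mu_0'$ by moving mass $t=\frac12\sqrt{\alpha(1-\alpha)/n}$ from $x_0$ to $x_1$. Under $(\mu_0',\mu_1)$, validity gives $\hat\phi(x_1)\le\alpha/(\alpha+t)\le1-t$ with probability at least $3/4$. Since $\chi^2(\mu_0'\|\mu_0)=1/(4n)$, Pinsker's inequality puts the two sample laws within total variation $1/2$. The same event therefore has probability at least $1/4$ under $(\mu_0,\mu_1)$, and $L_n\ge t/4$.

\medskip\noindent{\bf (ii)} A learner that knows $\mu_0$ can draw the null sample itself. So Lemmas~\ref{lem:balance}(d) and~\ref{lem:tree} apply to $\delta_0$-valid learners. \hfill$\square$

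\appendix
\section{Proofs}\label{app}

\subsection{Supporting Results}

In this subsection and the next, $\Hyp$ has no infinite VCL tree. We use the following published results.

\medskip\noindent{\bf Forbidden patterns} \cite[Section 5]{BHMHY}. There are measurable maps $\eta_k:\X^1\times\dots\times\X^k\to\{0,1\}^k$ with this property: for every sequence of tuples $\xi_k\in\X^k$, there is a $K$ such that no $h\in\Hyp$ labels $\xi_k$ by $\eta_k(\xi_1,\dots,\xi_k)$ for all $k\le K$. We call $s=(\xi_1,\dots,\xi_{k-1})$ a \emph{history of order $k$} and write $g_s=\eta_k(s,\cdot)$.

\medskip\noindent{\bf Uniform convergence.} If a class is not Glivenko-Cantelli for $\mu$, there is an atomless set of positive measure almost all of whose finite subsets are shattered \cite{Tal}. An i.i.d.\ sequence from that set would have all its prefixes shattered, and would give an infinite VCL tree. So $\Hyp$ is Glivenko-Cantelli for every $\mu$. By the bounded differences inequality, for each $\epsilon>0$ and all large sample sizes $N$,
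\begin{equation}\label{eq:gc}
\Prob\Big(\sup_{h\in\Hyp}|\hat\mu(h)-\mu(h)|>\epsilon\Big)\le e^{-N\epsilon^2}.
\end{equation}
Let $\Delta_N$ be the number of traces of $\Hyp$ on the sample. A Glivenko-Cantelli class has $\E\log\Delta_N=o(N)$ \cite{VC}, and every class has $\log\E\Delta_N\le\E\log\Delta_N/\log2$ \cite{BLM}. Hence
\begin{equation}\label{eq:traces}
\E\Delta_N=e^{o(N)} .
\end{equation}

\noindent{\bf VC classes on finite sets.} Consider a class of VC dimension at most $k$ on a finite set. The one-inclusion rule predicts the label of each point from the labels of the others, and errs at no more than $k$ points for each member of the class \cite{HLW}. Under any probability measure, an $r$-separated subset of the class in $L^1$ has at most $(A/r)^k$ members for $r\le1$, where $A$ is universal \cite{Hau}.

\medskip
Fix a distribution $P$. For measurable $f:\X\to[0,1]$ and $g:\X^k\to\{0,1\}^k$, draw $X_1,\dots,X_k$ from $P$ and labels $Y_i\sim\mathrm{Bernoulli}(f(X_i))$, independently over $i$. Put
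\[
V_g(f)=\Prob\big(g(X_1,\dots,X_k)=(Y_1,\dots,Y_k)\big).
\]

\begin{lemma}\label{lem:pattern}
\begin{itemize}
\item[\rm(a)] Every sequence of sets $c_i$ with $V_g(c_i)\to0$ has a subsequence converging in $L^1(P)$ to a set $f$ with $V_g(f)=0$.
\item[\rm(b)] Every sequence in $\Hyp$ has a subsequence converging in $L^1(P)$ to a set $f$. For some $k$, a history $s$ of order $k$ with i.i.d.\ entries from $P$ has $V_{g_s}(f)=0$ with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
In both parts, pass to a weak$^*$ limit $f:\X\to[0,1]$ in $L^\infty(P)$. Tensor products of bounded weak$^*$ convergent sequences converge weak$^*$, as one checks on product functions. So the probability of each event about finitely many labeled points converges.

If $V_g(f)=0$ for some $g$, then $f$ is an indicator. Otherwise every labeling would have positive conditional probability on $\{0<f<1\}^k$. Convergence to an indicator is strong, because $P|c-f|=P(c(1-2f))+P(f)$. This proves (a).

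For (b), every finite sample labeled according to $f$ is almost surely realized by a member of the sequence, since this holds for samples labeled by each member. Suppose that $V_{g_s}(f)>0$ for every $k$ and almost every history $s$ of order $k$. Generate $\xi_1,\xi_2,\dots$ in turn: given the history $s$, draw $k$ labeled points conditioned on their labels being $g_s(\xi_k)$. Each labeled prefix has a law absolutely continuous with respect to the unconditioned one. So the process is well defined, and almost surely all its prefixes are realized by $\Hyp$. This contradicts the property of the maps $\eta_k$. Thus $V_{g_s}(f)=0$ with positive probability for some $k$, and the previous paragraph gives strong convergence.
\end{proof}

\subsection{Proofs of Section~\ref{sec:upper} (Upper-Bounds)}

From now on $P=(\mu_0+\mu_1)/2$. The learner can turn its data into draws from $P$ by tossing fair coins.

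\begin{proof}[Proof of Lemma~\ref{lem:piece}]
{\bf A piece $a<\alpha$.} Call a tuple \emph{covered} if one member of $\Hyp_a$ contains all its entries. For a tuple $T$ and $r\ge0$, put
\[
q_r(T)=\mu_0^r\{z\in\X^r:(T,z)\text{ is covered}\}.
\]
Fix $a<a'<b<\alpha$. To bound $q_r(\emptyset)$, draw $N=Mr$ null points and select $r$ of them without replacement. A trace with at most $a'N$ points contains the selection with probability at most $(a')^r$. By \eqref{eq:gc} and \eqref{eq:traces}, for fixed $M$ and large $r$,
\[
q_r(\emptyset)\le e^{o(r)}(a')^r+e^{-Mr(a'-a)^2}.
\]
Taking $M$ large shows that
\[
\Psi(T)=\sum_{r\ge0}b^{-r}q_r(T)
\]
is finite. It is symmetric in the entries of $T$, does not increase when entries are added, and is at least $1$ on covered tuples. Also $\int\Psi(T,x)\,d\mu_0(x)\le b\Psi(T)$. By Markov's inequality, for covered $T$ the set
\[
C(T)=\{x:\Psi(T,x)\ge(b/\alpha)\Psi(T)\}
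\]
has size at most $\alpha$.

If the sample $S$ is covered, return $C(S)$. Otherwise let $\hat h$ maximize $\hat\mu_1$ over $\Hyp_a$, and return $\hat h+(\alpha-a)(1-\hat h)$, which also has size at most $\alpha$.

Suppose $v_a<1$, and put $\epsilon=(\alpha-a)(1-v_a)/2$. Outside the event in \eqref{eq:gc}, $S$ is not covered, and the power is at least $v_a-2\epsilon+(\alpha-a)(1-v_a)=v_a$.

Suppose $v_a=1$. Then every finite sample from $\mu_1$ is almost surely covered. Let $\Psi_*\ge1$ be the infimum over $t$ of the essential infimum of $\Psi$ under $\mu_1^t$. For some $t$, a block of $t$ draws has $\Psi<(\alpha/b)\Psi_*$ with positive probability. So $S$ contains such a block except with exponentially small probability, and then $\Psi(S)<(\alpha/b)\Psi_*$. Almost surely, $\Psi(S,x)\ge\Psi_*$ for $\mu_1$-almost every $x$. Hence $\mu_1(C(S))=1$.

\medskip\noindent{\bf A piece $F\in\Fr$.} Fix a Borel version of $F$, and let $\nu$ be the restriction of $\mu_0$ to its complement. The learner will add only $\nu$-null sets to $F$.

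Fix any measurable $g:\X^k\to\{0,1\}^k$. Call a tuple $T$ \emph{admissible} if the following holds for every $I\subset\{1,\dots,k\}$: whenever the positions in $I$ are filled with entries of $T$ having distinct indices, $g\ne\mathbf 1_I$ for $\nu$-almost every filling of the other positions. Subtuples of admissible tuples are admissible. By Fubini's theorem, for each $I$ the admissible $z\in\X^k$ with $g(z)=\mathbf 1_I$ form a $\nu^k$-null set. So $\nu^k$-almost no $k$-tuple is admissible. For admissible $T$ we can therefore define
\[
D(T)=\max\big\{r\ge0:\nu^r\{z:(T,z)\text{ is admissible}\}>0\big\}\in\{0,\dots,k-1\},
\]
\[
C_g(T)=\{x:(T,x)\text{ is admissible and }D(T,x)\ge D(T)\}.
\]
We have $\nu(C_g(T))=0$, since otherwise Fubini's theorem would give $D(T)\ge D(T)+1$.

Use half of the data to produce a sample from $P$. For each $k$, cut this sample into as many disjoint histories of order $k$ as it allows, with the empty history for $k=1$. Return the union of $F$ and the sets $C_{g_s}(T)$, over all these histories $s$ and all subtuples $T$ of the other half that are admissible for $g_s$. This is a finite union, and it has size $\alpha$.

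For the analysis, choose $h_i\in\Hyp_\alpha$ with $\mu_0(h_i\setminus F)\to0$ and $\mu_1(h_i)\to v_F$. Let $f$ and $k$ be given by Lemma~\ref{lem:pattern}(b). Then $\nu(f)=0$ and $\mu_1(f)=v_F$. Let $\rho$ be the restriction of $\mu_1$ to $f$. We may assume $\rho\ne0$.

Suppose $V_g(f)=0$. Both $\rho$ and $\nu$ are absolutely continuous with respect to $P$, and they live on $f$ and on its complement respectively. So $\rho^t$-almost every tuple is admissible, for every $t$. Let $D_*$ be the least value that $D$ takes on a set of positive $\rho^t$-measure for some $t\ge1$. For almost every $T$ in such a set, $D(T,x)\ge D_*=D(T)$ for $\rho$-almost every $x$. Consequently there are $t$ and $p>0$ such that, with probability at least $p$, a block $T\sim\mu_1^t$ is admissible and has $\mu_1(f\setminus C_g(T))=0$.

The numbers $t,p$ depend on $g$. By countable additivity, one choice of them works for a set of histories of positive probability. Except with exponentially small probability, the first half supplies such a history and the second half supplies a suitable block. The output then has power at least $v_F$.
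\end{proof}

For a set $c$, put $\kappa(c)=\min\{1,\alpha/\mu_0(c)\}$ and $\Phi(c)=\kappa(c)\mu_1(c)$. The test $\kappa(c)c$ has size at most $\alpha$ and power $\Phi(c)$. In $L^1(P)$, $\kappa$ is $(2/\alpha)$-Lipschitz and $\Phi$ is $(4/\alpha)$-Lipschitz. We first treat a single forbidden-pattern map.

\begin{lemma}\label{lem:single}
Fix a measurable $g:\X^k\to\{0,1\}^k$. Let $\mathcal G$ consist of the sets $f$ with $V_g(f)=0$, and put $v_g=\max_{\mathcal G}\Phi$, or $v_g=0$ if $\mathcal G$ is empty. From $g$, $\mu_0$, at most $2m$ draws from $P$ and $m$ draws from $\mu_1$, one can compute a set $\hat c$ such that, as $m\to\infty$:
\begin{itemize}
\item[\rm(a)] $\sqrt m\,\E(v_g-\Phi(\hat c))_+$ tends to $0$, and is bounded by a constant depending only on $k$ and $\alpha$;
\item[\rm(b)] $(\Phi(\hat c)-v_g)_+\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Construction.} For a tuple $z$, let $\Lambda(z)$ be the set of binary functions on its entries that differ from the pattern $g$ on every $k$-tuple of entries with distinct indices. This class has VC dimension less than $k$, and it does not depend on the order of $z$.

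Draw $Z\sim P^m$ and $Z'\sim P^{m'}$, where $m'=\lceil m^{1/4}\rceil$. Extend each $y\in\Lambda(Z)$ to a set $c_y$ as follows. At a new point $x$, use the one-inclusion rule of $\Lambda(Z,x)$, or predict $0$ if $y$ has no extension in that class. Choose these rules canonically using a Borel order on $\X$. Sauer's lemma gives at most $(m+1)^k$ sets $c_y$. Let $\mathcal C$ consist of those whose restriction to $Z'$ lies in $\Lambda(Z')$. Let $\hat c$ maximize $\kappa(c)\hat\mu_1(c)$ over $\mathcal C$, and take $\hat c=\emptyset$ if $\mathcal C$ is empty.

\medskip\noindent{\bf Four events.} Put $\tau=m^{-1/8}$. Each statement below fails with probability at most $C_km^{-3/4}$, where $C_k$ depends only on $k$.
\begin{enumerate}
\item Every $c\in\mathcal C$ has $V_g(c)\le\tau$. Indeed, a set with $V_g(c)>\tau$ is retained with probability at most $(1-\tau)^{\lfloor m'/k\rfloor}$.
\item Any two sets $c_y$ at $L^1(P)$ distance $r\ge\tau$ have empirical distance at least $r/2$ on $Z'$. This follows from Chernoff's bound and a union bound.
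\item $|\hat\mu_1(c)-\mu_1(c)|\le\tau$ for all $c\in\mathcal C$. This follows from Hoeffding's inequality and a union bound.
\item For a given $f\in\mathcal G$, the set $c_f:=c_{f|Z}$ lies in $\mathcal C$, and $P(c_f\triangle f)\le\tau$.
\end{enumerate}
For the last statement, $f$ almost surely avoids $g$ on any finite sample from $P$. Exchangeability and the one-inclusion bound give
\begin{equation}\label{eq:oig}
\E\,P(c_f\triangle f)\le k/m .
\end{equation}
So $c_f$ agrees with $f$ on $Z'$ except with probability $km'/m$, and Markov's inequality gives the distance bound.

\medskip\noindent{\bf Chaining.} On event 2, the $L^1(P)$ covering numbers of $\mathcal C$ are at most $(A'/r)^{8k}$ for all $r\le1$, with $A'$ universal. For $r\ge\tau$, use the packing bound on $Z'$. For $r<\tau$, use $|\mathcal C|\le(m+1)^k$.

Let $\mathbb G=\sqrt m(\hat\mu_1-\mu_1)$. Since $\mu_1\le2P$, Bernstein's inequality bounds the expected maximum of $|\mathbb G(c-c')|$ over $N$ pairs at distance at most $r$ by a constant times $\sqrt{r\log2N}+m^{-1/2}\log2N$. Apply this to the links between nets of radii $r,r/2,\dots$ down to $1/m$, and to the links from $\mathcal C$ to the last net. Conditionally on $Z,Z'$ in event 2, we get
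\begin{equation}\label{eq:chain}
\E\max_{\substack{c,c'\in\mathcal C\\P(c\triangle c')\le r}}|\mathbb G(c-c')|\le C_k\Big(\sqrt{r\log(e/r)}+\frac{\log^2(2m)}{\sqrt m}\Big),
\qquad \E\max_{c\in\mathcal C}|\mathbb G(c)|\le C_k .
\end{equation}

\noindent{\bf Conclusion.} Event 1 and Lemma~\ref{lem:pattern}(a) give (b). In particular, if $\mathcal G$ is empty, then $\mathcal C$ is empty on event 1 for large $m$.

For (a), assume $\mathcal G\ne\emptyset$. It is compact by Lemma~\ref{lem:pattern}(a), and so is the set $\mathcal G^*$ of maximizers of $\Phi$ on it. If $f\in\mathcal G^*$ and $c_f\in\mathcal C$, the definition of $\hat c$ gives
\begin{equation}\label{eq:erm}
v_g-\Phi(\hat c)\le\frac4\alpha P(c_f\triangle f)+\frac1{\sqrt m}\,\mathbb G\big(\kappa(\hat c)\hat c-\kappa(c_f)c_f\big).
\end{equation}
With \eqref{eq:oig} and \eqref{eq:chain}, this proves the uniform bound.

Now fix $r<1/3$ and an $r$-net $f_1,\dots,f_N$ of $\mathcal G^*$. Outside an event of probability $O(m^{-3/4})$, statements 1--3 hold, and statement 4 holds for every $f_i$. Then $V_g(\hat c)\le\tau$ and $\Phi(\hat c)\ge v_g-(2+4/\alpha)\tau$. By Lemma~\ref{lem:pattern}(a), for large $m$ every set with these two properties is within $r$ of $\mathcal G^*$. So $\hat c$ is within $3r$ of some $c_{f_i}$. For this $i$, the value of $\mathbb G$ in \eqref{eq:erm} is at most
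\[
|\mathbb G(\hat c-c_{f_i})|+\frac{6r}\alpha\max_{c\in\mathcal C}|\mathbb G(c)| .
\]
The first term of \eqref{eq:erm} has expectation at most $4Nk/(\alpha m)$. Hence $\limsup\sqrt m\,\E(v_g-\Phi(\hat c))_+\le C_{k,\alpha}\sqrt{r\log(e/r)}$. Let $r\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
{\bf Known $\mu_0$.} Split the data into six parts of size $m=\lfloor n/6\rfloor$. Let $k_j-1$ be the exponent of $2$ in $j$. Let $s_1,s_2,\dots$ be independent histories drawn from $P$, of orders $k_1,k_2,\dots$, and write $g_j=g_{s_j}$. The first $J=\lfloor m^{1/3}\rfloor$ of them need at most $m$ points, and we draw them from the first part. For the analysis, couple all $n$ by using one infinite sequence of histories.

Use three more parts to compute the set $\hat c_j$ of Lemma~\ref{lem:single} for each $g_j$ with $j\le J$. Put $p_j=\Phi(\hat c_j)$, and let $\hat p_j$ be its empirical value on the fifth part. Let $\hat\jmath$ maximize $\hat p_j-j/\sqrt m$, and return $\kappa(\hat c_{\hat\jmath})\hat c_{\hat\jmath}$.

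Apply Lemma~\ref{lem:pattern}(b) to a sequence in $\Hyp_\alpha$ with power tending to $v^*$. This gives an order $k$ and a set $f$ with $\Phi(f)=v^*$. Let $j^*$ be the first $j$ with $k_j=k$ and $V_{g_j}(f)=0$. It has a geometric tail, so $\Prob(j^*>J)=o(m^{-1/2})$, and we may work on $\{j^*\le J\}$. Note that $v_{g_{j^*}}\ge v^*$.

Put $W=\max_{j\le J}(\sqrt m|\hat p_j-p_j|-j/2)_+$. Hoeffding's inequality gives $\Prob(W>t)\le2\sum_je^{-2(t+j/2)^2}$. By the choice of $\hat\jmath$,
\begin{equation}\label{eq:select}
\sqrt m\,(v^*-p_{\hat\jmath})+\hat\jmath/2\ \le\ Y_m:=\sqrt m\,(v^*-p_{j^*})_++\tfrac32j^*+2W .
\end{equation}
The first term of $Y_m$ tends to $0$ in $L^1$, by Lemma~\ref{lem:single}(a) and dominated convergence over the histories. Thus $(Y_m)$ is uniformly integrable, and so is $\sqrt m\,\Exc\le Y_m$.

It remains to prove that $\sqrt m\,\Exc\to0$ in probability. On $\{\Exc>0\}$, \eqref{eq:select} gives $\hat\jmath\le2Y_m$. So it suffices to treat the event $\{\hat\jmath=j\}$ for each fixed $j$. Condition on the histories. If $v_{g_j}\ge v^*$, use Lemma~\ref{lem:single}(a). If $v_{g_j}<v^*$, then $\sqrt m(v^*-p_j)\to\infty$ in probability by Lemma~\ref{lem:single}(b), and \eqref{eq:select} gives $\Prob(\hat\jmath=j)\to0$.

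\medskip\noindent{\bf Unknown $\mu_0$.} Split both samples in the same way. In both maximizations, replace $\mu_0$ inside $\kappa$ by its empirical measure on the corresponding part. The estimate of $\Phi(c)$ then errs by at most $|\hat\mu_1(c)-\mu_1(c)|+|\hat\mu_0(c)-\mu_0(c)|/\alpha$. The bound \eqref{eq:chain} also holds for $\mu_0$, since $\mu_0\le2P$. So the uniform bound in Lemma~\ref{lem:single}(a) still holds, and $\E W$ is bounded in terms of $\alpha$. By \eqref{eq:select}, the selected set $\hat c$ has $\E(v^*-\Phi(\hat c))_+=O(m^{-1/2})$.

Using the sixth part of the null sample, return
\[
\min\Big\{1,\frac{\alpha}{\hat\mu_0(\hat c)+t}\Big\}\,\hat c,\qquad t=\sqrt{\frac{\log(1/\delta_0)}{2m}} .
\]
This is $\delta_0$-valid by Hoeffding's inequality. Its power differs from $\Phi(\hat c)$ by at most $(t+|\hat\mu_0(\hat c)-\mu_0(\hat c)|)/\alpha$, which has expectation $O(m^{-1/2})$. For $n<6$, both learners return the zero test.
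\end{proof}

\subsection{Proofs of Section~\ref{sec:lower} (Lower-Bounds)}

We use the following observation. If $\mu_1$ has a bounded density with respect to $\mu_0$, then $v^*\ge\mu_1(F)$ for all $F\in\Fr$.

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
(a) Fix $z\in\X$, and let $\bar\phi_n$ be the mean output on the sample $(z,\dots,z)$. Fatou's lemma gives $\int_U\liminf\bar\phi_n\,d\mu_0\le\alpha<\mu_0(U)$. So there are $x\in U$ and $\epsilon>0$ with $\bar\phi_n(x)\le1-3\epsilon$ infinitely often. Take $\mu_1=(1-\epsilon)\delta_x+\epsilon\delta_z$, for which $v^*\ge1-\epsilon$. The constant sample has probability at least $\epsilon^n$, and for these $n$ its mean power is at most $1-2\epsilon$. Thus $L_n\ge\epsilon^{n+1}$ infinitely often.

(b) Choose $h_k\in\Hyp_\alpha$ converging to $F$ with $t_k=\mu_0(h_k\setminus F)>0$. Let $\nu$ have density $(1+F)/(1+\alpha)$ with respect to $\mu_0$. Let $\nu_k$ be $\nu$ conditioned on the complement of $F\setminus h_k$, and put $\epsilon_k=\nu(F\setminus h_k)\to0$.

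For a test $\phi$ of size at most $\alpha$, put $Q(\phi)=\mu_0(\phi(1-F))$. The size constraint gives $Q(\phi)\le\mu_0(F(1-\phi))$. Since $\nu_k(F\setminus h_k)=0$, we obtain
\[
\nu(F)-\nu(\phi)\ge\frac{Q(\phi)}2,\qquad
\nu_k(h_k)-\nu_k(\phi)\ge\frac{t_k-Q(\phi)}{(1+\alpha)(1-\epsilon_k)} .
\]
If $L_n\not\to0$ under some $\nu_k$, take that distribution as $\mu_1$. Otherwise, for each $k$ and all large $n$, $\E Q(\hat\phi_n)\ge t_k/2$ under $\nu_k$. Since $\nu^n\ge(1-\epsilon_k)^n\nu_k^n$, under $\nu$ we eventually have $L_n\ge(1-\epsilon_k)^nt_k/4$. This holds for every $k$, so $n^{-1}\log L_n\to0$ under $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
To a finite or infinite path from the root, associate the distribution
\[
\mu_0+\sum_uc_u\sum_{i\le d_u}\sigma_{u,i}\big(\mu_0(\cdot\mid A^+_{u,i})-\mu_0(\cdot\mid A^-_{u,i})\big),
\]
where $\sigma_u$ is the child taken at $u$. The sets are disjoint and $c_u/w_u\le1/20$, so its density lies in $[19/20,21/20]$. Disjointness also gives $w_u\to0$, and hence $n_u\to\infty$, along each branch. Define
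\[
\ell_u(\phi)=1-\frac1{d_u}\sum_{i\le d_u}\sigma_{u,i}\big(\mu_0(\phi\mid A^+_{u,i})-\mu_0(\phi\mid A^-_{u,i})\big)\in[0,2].
\]
Under the distribution of an infinite branch, its frontier element has power $\alpha+\sum_ud_uc_u$. A test of size at most $\alpha$ has power at most $\alpha+\sum_ud_uc_u(1-\ell_u(\phi))$. Such a test therefore satisfies
\begin{equation}\label{eq:local}
\Exc(\phi)\ge d_uc_u\ell_u(\phi)\quad\text{for every $u$ on the branch.}
\end{equation}

We choose the branch inductively, by Assouad's argument. Having reached $u$, consider the distributions of the paths that end at its children. Two of them that differ in one sign have $\chi^2$-divergence at most $\frac{20}{19}\cdot8c_u^2/w_u\le9/(400n_u)$. By Pinsker's inequality, their $n_u$-fold products are within total variation $1/8$. Averaging over the children and pairing them in each coordinate, we find a child whose distribution gives $\E\ell_u(\hat\phi_{n_u})\ge7/8$. Move to that child.

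Let $\mu_1$ be the distribution of the resulting branch. The terms below $u$ change the law of $n_u$ draws by at most $1/16$ in total variation. So $\E\ell_u(\hat\phi_{n_u})\ge3/4$ under $\mu_1$. Outputs of size above $\alpha$ contribute at most $1/2$ to this mean. Now \eqref{eq:local} gives $L_{n_u}\ge d_uc_u/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
(a) Suppose $\Hyp$ does not separate three points. Any two members of $\Hyp_\alpha$ have a common zero, since $2\alpha<1$. So $\Hyp_\alpha$ is totally ordered by inclusion, as observed in \cite{KK}. Let $B$ be a countable increasing union of its members with $\mu_0(B)=\sup_{\Hyp_\alpha}\mu_0(h)\le\alpha$. Then $\mu_0(h\setminus B)=0$ for all $h\in\Hyp_\alpha$.

Let $E$ be the set of pairs on which some member of $\Hyp_\alpha$ is $+$. It is analytic, and by the total order it is disjoint from its transpose. For each $x\in U\setminus B$, we have $(x,x')\in E$ for almost every $x'\notin B$. By Fubini's theorem, both $E$ and its transpose have full measure in $(U\setminus B)^2$. Hence $\mu_0(U\setminus B)=0$ and $\mu_0(U)\le\alpha$.

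(b) Choose $h_k\in\Hyp_\alpha$ converging to $F$ almost everywhere, with $\mu_0(h_k\setminus F)>0$. Since $\mu_0(h_k)\le\mu_0(F)$, we also have $\mu_0(F\setminus h_k)>0$. At step $t$, take an $h_k$ that agrees with $F$ on all points chosen so far. Then choose points of convergence $x_t\in F\setminus h_k$ and $x_t'\in h_k\setminus F$. This gives a ladder.

(c) The set $\Fr$ is closed in the Polish space $L^1(\mu_0)$, so it has a nonempty perfect subset. Choose Borel sets $F_u$ from that subset, indexed by words, as follows. Given $F_u$, put $F_{u+}=F_u$, and let $F_{u-}$ be a different element close to it. Both have size $\alpha$, so their two differences have the same mass $m_u>0$. Choose the elements so close that $m_{u\pm}\le m_u/10$.

Let $B_u$ be the union of $F_{v+}\triangle F_{v-}$ over all $v$ strictly below $u$. Its mass is at most $2m_u\sum_{j\ge1}(2/10)^j=m_u/2$. Put
\[
A_u^\pm=(F_{u\pm}\setminus F_{u\mp})\setminus B_u,\qquad w_u=m_u/2 .
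\]
These sets are disjoint along each branch. If $v$ extends $u\sigma$, then $F_v$ contains $A_u^\sigma$ and misses $A_u^{-\sigma}$. Along a branch, the sets $F_v$ converge to an element of $\Fr$ with the same property. This is a hard tree.

Outside a single null set, each of the countably many $F_v$ is a pointwise limit of hypotheses. Choosing $z_u\in A_u^+\times A_u^-$ with both points outside that set gives a separation tree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
For (a), put mass $\alpha$ on each point of the pair and mass $1-2\alpha$ on the common zero. We prove (b), (c) and (d) together. Call a subclass of $\Hyp$ \emph{large} if it has a ladder, a separation tree or an infinite VCL tree, according to the case.

\medskip\noindent{\bf Finite partitions.} If a large class is split into finitely many parts, then one part is large. For a ladder, some part contains infinitely many $h_t$. For a tree, color each node by the part of a hypothesis that realizes the path to it. There are a node and a color such that this color occurs below every descendant of the node; otherwise we could eliminate the colors one at a time by descending. That part realizes every finite path in the subtree. A subtree of a VCL tree becomes a VCL tree once surplus points are labeled $0$ and discarded.

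\medskip\noindent{\bf A tree of subclasses.} The beginning of the ladder or tree supplies points $y_0,y_1$ and a large subclass that is $0$ at $y_0$ and $1$ at $y_1$. Attach this subclass to the root of a new tree, whose nodes we process in breadth-first order.

At a node $u$, first shrink its subclass $\Hyp^u$ so that it is large and all its members agree on the finitely many points chosen so far. Then choose a finite set $X_u$, a hypothesis $h_u\in\Hyp^u$, and large subclasses $\Hyp^v\subset\Hyp^u$ for the children $v$. All members of $\Hyp^v$ will have the same pattern $\pi_v$ on $X_u$.
\begin{itemize}
\item[(b)] $X_u$ is the first pair of a ladder of $\Hyp^u$. The hypothesis $h_u$ is $-$ on it, and the only child is $+$.
\item[(c)] $X_u$ consists of the pairs $z_\emptyset$ and $z_+$ of a separation tree of $\Hyp^u$. The hypothesis $h_u$ is $-$ on $z_\emptyset$. The two children are $+$ on $z_\emptyset$ and have opposite signs on $z_+$.
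\item[(d)] For any desired $d_u$, take $X_u$ from a deep enough node of a VCL tree of $\Hyp^u$. It consists of $d_u$ pairs and $2^{d_u}+1$ extra points. There is one child for each choice of signs on the pairs, and $h_u$ is $+$ on all pairs. Each child, and $h_u$ itself, is $1$ on its own extra point and $0$ on the other extra points.
\end{itemize}
Every point of $X_u$ receives both labels in $\Hyp^u$, so it has not been chosen before.

In each case the vectors $\pi_v-h_u|_{X_u}$ are linearly independent, and they are orthogonal to a strictly positive vector. In (b), use equal weights. In (c), use weights $(1,1)$ on $z_+$ and $(2,3-t)$ on $z_\emptyset$, where $t$ is the number of points of $z_+$ in $h_u$. In (d), use one weight for all paired points and another for all extra points, giving each group half of the total.

\medskip\noindent{\bf Choosing the masses.} Before processing $u$, fix a budget $\lambda_u>0$. Scale the positive vector to a vector $\omega_u$ of total mass $\lambda_u/2$, and let $\Omega_u$ be the box of vectors between $\omega_u/2$ and $2\omega_u$. By linear independence, there is $\epsilon_u>0$ such that the map
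\[
\omega\mapsto\big(\langle\omega,\pi_v-h_u|_{X_u}\rangle\big)_{v\text{ child of }u}
\]
sends $\Omega_u$ onto a set containing every vector with entries in $[-\epsilon_u,\epsilon_u]$. Make the budgets decrease so quickly that their sum is at most $\alpha$, and the budgets after each $u$ sum to at most $\epsilon_u$.

One vector from each $\Omega_u$ defines a finite measure $\omega$. We want $\omega(h_v)=\omega(h_u)$ whenever $v$ is a child of $u$. Nodes before $u$ contribute nothing to the difference, because $h_u,h_v\in\Hyp^u$. Nodes after $u$ contribute at most $\epsilon_u$ in absolute value. So, whatever the later weights are, the weights at $u$ can be chosen to solve all the equations at $u$. Working backwards, we can solve the equations at the first $N$ nodes for any $N$. Compactness of $\prod_u\Omega_u$ and dominated convergence give an $\omega$ that solves them all.

All $h_u$ now have the same $\omega$-mass $\beta\le\alpha$. Define $\mu_0$ by adding mass $\alpha-\beta$ at $y_1$ and the remaining mass at $y_0$. The remaining mass is nonnegative because $\omega(\X)\le\alpha<1/2$. Every $h_u$ has size exactly $\alpha$. Along each branch, the $h_u$ are eventually constant at every atom of $\mu_0$. They therefore converge to some $F\in\Fr$ that has the patterns $\pi_v$ of the branch.

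\medskip\noindent{\bf Conclusion.} In (b), $\mu_0(h_u\setminus F)>0$ for every $u$, so $F$ is not locally maximal. In (c), different branches give different elements of $\Fr$, so $\Fr$ is uncountable.

In (d), the pairs, viewed as pairs of singletons, form a hard tree with $w_u=\lambda_u/(16d_u)$. Take $n_u=\lceil1/w_u\rceil\le2/w_u$. Then
\[
\lambda_u/500\le d_uc_u\le\lambda_u .
\]
Since $\lambda_u$ is fixed before $d_u$, we may choose $d_u$ so large that $R(n_u)\le\lambda_u/2000$. We may also require the later budgets to sum to at most $1/(16n_u)$. The hypotheses of Lemma~\ref{lem:tree} then hold, with $d_uc_u/4\ge R(n_u)$ for all $u$.
\end{proof}

\end{document}
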